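# Monotone quasi-variational inequalities with a common feasible point: a complexity dichotomy for solid or box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a continuous constraint mapping whose values are compact, convex and have a point in common. Assume that each player's feasible set is a singleton or has an interior point, which is automatic for box constraints. We impose $K$ on each of $N$ markets and couple the markets by a monotone Lipschitz mapping. We prove that exactly one of two cases occurs. Either $K$ reduces to a variational inequality on a fixed convex set, and a projection method needs a number of evaluations independent of $N$, or every randomized method needs $\exp(N^c)$ evaluations to reach a fixed accuracy, even for strongly monotone mappings. For games with scalar strategies, continuous constraints and a common feasible point, the first case occurs precisely when the game contains a jointly convex subgame.

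**Keywords** Generalized Nash equilibrium · Quasi-variational inequality · Projection-like method · Oracle complexity

## 1 Introduction

In a generalized Nash game, the choices of the rivals affect both a player's cost and her feasible set. Such games go back to Arrow and Debreu [1]. When each player solves a smooth convex program, the equilibria are the solutions of a quasi-variational inequality (QVI), given by a mapping $F$ of marginal costs and a constraint mapping $K$ [7]. If $K$ is constant, the QVI is a variational inequality (VI), and projection methods solve it whenever $F$ is monotone and Lipschitz [6, 10].

Zhang, Qu and Xiu [14] sought to carry this fact over to QVIs. Their two projection-like methods converge subsequentially under an Assumption (H). Besides generalized monotonicity of $F$, it requires that $K$ be continuous and that a special solution lie in all the sets $K(x)$. Their second method also uses an Assumption (A), namely $x\in K(x)$ for all $x$. They close with an experiment on a joint constraint that binds only one of two players. Behind these assumptions and this experiment lies a general question: *for which constraint mappings is monotonicity of $F$ enough for efficient computation?*

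Several sufficient conditions are known. Jointly convex constraints reduce the game to a VI, as shown by Rosen [12], Harker [7], and Facchinei, Fischer and Piccialli [4]. Nesterov and Scrimali [11] treat strongly monotone problems in which the sets move slowly relative to the conditioning of $F$. Other structural or regularity conditions are used by Facchinei, Kanzow and Sagratella [5] and by Jardim, Sagastizábal and Solodov [9]. On the negative side, the closest result we know is that of Bernasconi, Castiglioni, Celli and Farina [3]. They prove PPAD-hardness of monotone QVIs with a constraint designed to make one player copy the other. These results do not tell us on which side a given $K$ falls.

This paper decides the question for every continuous $K$ with compact convex values that satisfies two conditions. The sets $K(x)$ must have a common point, as (H) already requires. Each player's feasible set must be a singleton or have an interior point. To obtain problems of growing size, we impose the same $K$ on each of $N$ markets. Theorem 6.1 gives the following alternative.

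- There is a nonempty closed convex set $C$ such that, for every $x\in C$, the set $K(x)$ contains $x$ and lies in the tangent cone of $C$ placed at $x$. Then $O(\varepsilon^{-2})$ evaluations of a monotone Lipschitz $F$ give accuracy $\varepsilon$, whatever $N$ is.
- There is no such set. Then $\exp(N^c)$ evaluations are necessary, for some fixed accuracy and some fixed condition number of $F$.

So the dividing line is a tangential form of Assumption (A) on a convex subset. For constraints of Nash type it is Rosen's joint convexity on a subset (Theorem 6.2). We assume no smoothness of $K$, no convexity in the rivals' variables, and no uniqueness of solutions.

The first case is classical in substance, and the contribution is the second. Its difficulty is that even a one-market problem may have many solutions. A method can then avoid a defect of one solution branch by using another branch, market by market. We overcome this with a tree of small fixed-point problems, which forces any fast method to choose its solutions consistently on average (Theorem 5.1). The set $C$ is then recovered from those choices. The fixed-point problems are a variant of the construction of Hirsch, Papadimitriou and Vavasis [8], which was developed for randomized methods by Babichenko [2] and for the Euclidean norm by Rubinstein [13].

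Section 2 describes the problem and the oracle model, and Sect. 3 collects assumptions and tools. Section 4 treats the tractable case. Section 5 builds the test problems, Sect. 6 proves the dichotomy, and Sect. 7 applies it to examples.

## 2 QVI formulation

Let $X^i\subseteq\Re^{n_i}$, $i=1,\dots,m$, be nonempty compact convex sets. Put $X=\prod_iX^i\subseteq\Re^n$ and $\Delta=\operatorname{diam}X$. A constraint mapping has the form
$$K(x)=\prod_{i=1}^mK^i(x),\qquad x\in X,$$
where each $K^i(x)\subseteq X^i$ is nonempty, closed and convex. The case $m=1$ is a general QVI constraint. We say that $K$ is of *Nash type* if $K^i(x)$ depends only on the rivals' strategies $x^{-i}$. The problem $\mathrm{QVI}(K,F)$ asks for
$$x\in K(x)\quad\text{with}\quad\langle F(x),y-x\rangle\ge0\quad\forall y\in K(x).$$

The *$N$-market problem* is the QVI on $X^N$ with constraint mapping $K(x_1)\times\dots\times K(x_N)$ and a mapping $F=(F_1,\dots,F_N)$, where each $F_t$ may depend on all the markets.

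We write $|\cdot|$ for the Euclidean norm and $P_\Omega$ for the projection onto $\Omega$. For arrays, inner products and norms are always averaged:
$$\langle x,y\rangle=\frac1N\sum_t\langle x_t,y_t\rangle,\qquad\|x\|^2=\langle x,x\rangle .$$
Accuracy is measured by the residual used in [14], normalized in the same way:
$$r(x)=\Big(\frac1N\sum_{t=1}^N\big|x_t-P_{K(x_t)}(x_t-F_t(x))\big|^2\Big)^{1/2},\qquad x\in X^N .$$
It vanishes exactly at the solutions.

A *method* knows $K$ completely, may randomize, and has unlimited computing power. It learns about $F$ only by evaluating it at points of its choice.

**Definition 2.1** The mapping $K$ is *hard* if there are $\mu,L,\varepsilon,c>0$ with the following property for all large $N$. No method with at most $\exp(N^c)$ evaluations finds, for every $\mu$-strongly monotone and $L$-Lipschitz $F$ on $\Re^{nN}$, a point $x\in X^N$ with $r(x)\le\varepsilon$ with probability at least $1/2$.

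Suppose that $K$ is of Nash type and all $n_i=1$. Then every continuous monotone $F$ comes from a convex game with $mN$ players. Indeed, give player $i$ of market $t$ the cost obtained by integrating $F^i_t$ in her own variable. In this case Definition 2.1 is a statement about generalized Nash games with an oracle for marginal costs.

## 3 Preliminaries

The following assumption is in force throughout.

**Assumption (B)**

(i) $K$ is continuous on $X$, that is, lower semicontinuous with closed graph;

(ii) $S=\bigcap_{x\in X}K(x)\neq\emptyset$;

(iii) each $K^i(x)$ is a singleton or has nonempty interior in $\Re^{n_i}$.

Parts (i) and (ii) follow from Assumption (H) of [14]. Part (iii) always holds when all $n_i=1$.

For a closed convex set $C$ and $x\in C$, let $T_C(x)$ be the closed cone generated by $C-x$.

**Condition (A\*)** There is a nonempty closed convex set $C\subseteq X$ such that
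$$x\in K(x)\subseteq x+T_C(x)\qquad\forall x\in C.$$

**Lemma 3.1**

(a) *The mapping $(x,z)\mapsto P_{K(x)}(z)$ is continuous.*

(b) *Let $y\in K(y)$, $v\in\operatorname{int}K^i(y)$ and $d=(v,y^{-i})-y$. There is $\delta>0$ such that $x+d\in K(x)$ whenever $x\in K(x)$ and $|x-y|<\delta$.*

*Proof* (a) Let $(x_k,z_k)\to(x,z)$, and let $u$ be an accumulation point of $P_{K(x_k)}(z_k)$. The closed graph gives $u\in K(x)$. Lower semicontinuity gives $\langle z-u,y-u\rangle\le0$ for all $y\in K(x)$. Hence $u=P_{K(x)}(z)$.

(b) Take a simplex in $K^i(y)$ with $v$ in its interior. For $x$ near $y$, the set $K^i(x)$ contains points near all its vertices, and hence contains a fixed ball around $v$. For $x$ close enough to $y$, this ball contains $x^i+v-y^i$. □

By (a) and Brouwer's theorem, every $N$-market problem with continuous $F$ has a solution.

We next prove the fixed-point lower bound in the form that we need. The construction follows the ideas of [2, 8, 13]. Vectors in $\Re^M$ are treated as arrays, so sign vectors have norm 1. A *local query* to a mapping $H:[-1,1]^M\to[-1,1]^M$ at a point $u$ of the cube returns the restriction of $H$ to $\{u':\|u'-u\|\le1/8\}$. We call $u$ an *almost fixed point* if $\|u-H(u)\|\le1/100$.

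**Lemma 3.2** *There is an absolute constant $\lambda\ge1$ with the following property. Let $\mathcal H_M$ be the set of $\lambda$-Lipschitz self-mappings of $[-1,1]^M$. For large $M$, no randomized method with at most $e^{M/50000}$ local queries finds an almost fixed point of every $H\in\mathcal H_M$ with probability at least $1/2$.*

*Proof* Put $\delta=1/100$ and take $b_1,\dots,b_k\in\{\pm1\}^M$. Let $\gamma(s)=0$ for $s\le0$ and $\gamma(l)=b_l$ for $l=1,\dots,k$. Extend $\gamma$ affinely between consecutive integers and as a constant after $k$. Let $d(u)$ be the distance from $u$ to this curve, and set
$$a_l(u)=(\langle u,b_l\rangle-\tfrac14)_+,\qquad s(u)=\frac{\sum_l l\,a_l(u)}{\max\{\sum_la_l(u),1/5\}},$$
$$H_k(u)=\chi(d(u))\,\gamma\big(s(u)+\beta(d(u))\big).$$
Here $\beta=3$ on $[0,\delta]$ and $\beta=-3$ on $[2\delta,\infty)$, while $\chi=1$ on $[0,2\delta]$ and $\chi=0$ on $[3\delta,\infty)$. Both functions are affine in between.

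Suppose that $k\ge4$ and
$$|\langle b_l,b_{l'}\rangle|\le\delta\qquad(l\ne l').\tag{1}$$
If $u$ is within $4\delta$ of the segment $\gamma([l,l+1])$, where $0\le l<k$, then
$$|\langle u,b_i\rangle|\le0.05\ \ (i\neq l,l+1),\qquad\max_{i=l,l+1}\langle u,b_i\rangle\ge0.45\ \ \text{if }l\ge1.\tag{2}$$
For $l\ge1$ this gives $s=l+a_{l+1}/(a_l+a_{l+1})$, with denominator at least $1/5$. For $l=0$ it gives $s=\min\{1,5a_1\}$. Thus $s(u)\in[l,l+1]$, and $H_k$ is locally Lipschitz on $\{d<4\delta\}$ with an absolute constant $\lambda$. Since $H_k$ vanishes on $\{d\ge3\delta\}$, we have $H_k\in\mathcal H_M$.

Let $u$ be an almost fixed point, and let $\gamma([l,l+1])$ be a nearest segment. We claim that $d(u)\le\delta$. Otherwise $H_k(u)$ cannot lie on the curve, which forces $2\delta<d(u)<3\delta$ and $l\ge1$. But then $H_k(u)$ is a combination of vectors $b_i$ with $i\le l-2$. Its inner products with $b_l$ and $b_{l+1}$ are at most $\delta$, contrary to (2).

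Hence $H_k(u)=\gamma(s(u)+3)$. If $l+4\le k$, applying (2) to $u$ and to $H_k(u)$ gives another contradiction. Therefore
$$\langle u,b_i\rangle\ge0.45\quad\text{for some }i\ge k-3.\tag{3}$$

The construction is also local. Suppose that $l+3\le k$ and $\langle u,b_i\rangle\le1/4$ for all $i>l$. Then $s(u)\le l$, and by (2) the point $u$ is farther than $4\delta$ from $\gamma([l+1,k])$. Hence
$$H_k(u)=H_{l+3}(u).\tag{4}$$

Now fix the random bits of a method, and count its output as its last query. Let it make $q\le e^{M/50000}+1$ queries. Put $k=3q+4$ and draw the $b_l$ independently and uniformly. Consider an auxiliary run in which the $i$th query $u_i$ is answered using $H_{3i}$. Then $u_i$ depends only on $b_1,\dots,b_{3i-3}$.

By Hoeffding's inequality, outside an event of probability at most $2k^2e^{-M/20000}=o(1)$, condition (1) holds and $\langle u_i,b_l\rangle\le1/8$ for all $i\le q$ and $l>3i-3$. In that case (4) shows that the auxiliary run is the true run on $H_k$, and (3) shows that it fails. Averaging over the random bits proves the lemma. □

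## 4 A projection-like algorithm

Suppose that (A\*) holds, and let $F$ be monotone and $L$-Lipschitz on $X^N$. We apply Korpelevich's method [10] on $C^N$.

**Algorithm 1**

Step 1. Choose $x^{(0)}\in C^N$ and $\varepsilon>0$. Put $\tau=1/(2L)$ and $k=0$.

Step 2. Compute $y^{(k)}=P_{C^N}(x^{(k)}-\tau F(x^{(k)}))$. If $r(y^{(k)})\le\varepsilon$, return $y^{(k)}$.

Step 3. Compute $x^{(k+1)}=P_{C^N}(x^{(k)}-\tau F(y^{(k)}))$, increase $k$ by one, and repeat Step 2.

The set $C$ depends only on $K$, and the projections split over the markets. The next theorem combines the usual analysis of this method with the reduction of [4, 7].

**Theorem 4.1** *Under Condition (A\*), Algorithm 1 stops within $1+12L^2\Delta^2/\varepsilon^2$ iterations, for every $N$ and every monotone $L$-Lipschitz $F$.*

*Proof* Let $x^*$ solve the VI of $F$ on $C^N$. The extragradient inequality [6, Sect. 12.1] reads
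$$\|x^{(k+1)}-x^*\|^2\le\|x^{(k)}-x^*\|^2-(1-\tau^2L^2)\|x^{(k)}-y^{(k)}\|^2 .$$
So one of the first $k_0$ iterations has $\|x^{(k)}-y^{(k)}\|^2\le4\Delta^2/(3k_0)$.

The vector $v=(x^{(k)}-y^{(k)})/\tau-F(x^{(k)})$ is normal to $C^N$ at $y=y^{(k)}$. By (A\*), $y_t=P_{K(y_t)}(y_t+v_t)$ for every $t$. Since projections are nonexpansive,
$$r(y)\le\|v+F(y)\|\le3L\|x^{(k)}-y^{(k)}\|,$$
and the bound follows. □

## 5 A family of test problems

In this section $\Theta$ is a nonempty compact convex subset of a Euclidean space $E$, and
$$\Phi=(\Phi_1,\Phi_2):X\times\Theta\to\Re^n\times E$$
is monotone and Lipschitz. We regard $\Phi_1(\cdot,p)$ as the mapping of a one-market problem with parameter $p$, and $\Phi_2$ as a measurement made on that market.

We first turn $H\in\mathcal H_M$ into a monotone mapping, using the familiar device of averaging with the identity. Let $\pi_a$ clip each coordinate to $[-a,a]$. Put $\xi(s)=\min\{1,(2-|s|)_+\}$, $\eta=1/(\lambda+2)$, $\vartheta=\eta/80000$, and
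$$g_i(u)=(1-\eta)\pi_2(u_i)+\eta\,\xi(u_i)H_i(\pi_1u),\qquad u\in\Re^M .$$

**Lemma 5.1** *The mapping $g$ is monotone and $2$-Lipschitz, and $|g_i|\le2$. If $\pi_1u$ is not an almost fixed point of $H$, then*
$$\frac1M\sum_i|u_i-g_i(u)|\ge4\vartheta .$$

*Proof* The second term of $g$ is a function of $\pi_2u$ with Lipschitz constant $\eta(1+\lambda)=1-\eta$. This gives the Lipschitz bound, and $|g_i|\le2$ is clear.

Split a segment into finitely many pieces, on each of which every coordinate stays in $[-2,2]$ or stays outside $(-2,2)$. For coordinates of the second kind, $g_i$ is constant. So the endpoints $u,u'$ of a piece satisfy
$$\langle g(u)-g(u'),u-u'\rangle=\langle g(u)-g(u'),\pi_2u-\pi_2u'\rangle\ge0 .$$
All pieces have the same direction, so $g$ is monotone.

Write $H_i=H_i(\pi_1u)$. We have $|u_i-g_i(u)|\ge\eta|\pi_1u_i-H_i|$. For $|u_i|\le1$ this is an equality. For $1\le u_i\le2$,
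$$u_i-g_i(u)=\eta\,[\,1-H_i+(u_i-1)(1+H_i)\,].$$
For $u_i>2$ we have $u_i-g_i(u)\ge2\eta$. Negative $u_i$ are symmetric. Finally, a vector with entries in $[-2,2]$ and norm above $1/100$ has mean absolute entry at least $1/20000$. □

**Construction 1** The data are an integer $j\ge1$, a point $p^\circ\in\Theta$, a step $h>0$, and $H\in\mathcal H_M$.

Step 1 (extension). Let $W=X\times\Theta$. For small $\tau>0$, the mapping $G=\mathrm{id}-\tau(\Phi+\mathrm{id}/j)$ is a contraction from $W$ into $\Re^n\times E$. Put
$$\Phi^j=(\mathrm{id}-G\circ P_W)/\tau .$$
This mapping equals $\Phi+\mathrm{id}/j$ on $W$. On the whole space it is $\mu$-strongly monotone and $\ell$-Lipschitz, for some $\mu>0$ and $\ell\ge1$ depending on $j$.

Step 2 (constants). Put $\delta_j=1/(j\ell)$, $R=1+\operatorname{diam}\Theta$, and
$$B=1+\max\{|\Phi^j_2(x,p)|:x\in X,\ \operatorname{dist}(p,\Theta)\le R+3\}.$$
Choose a finite set $\Omega$ of unit vectors in $E$ such that every unit vector is within $\delta_j/(2RB)$ of $\Omega$.

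Step 3 (tree). Form a tree in which each internal node $I$ has $2M$ children, denoted $Ii+$ and $Ii-$ for $i=1,\dots,M$. A *stage* consists of $\lfloor(2B+R)/(\vartheta h)\rfloor+1$ consecutive branchings. A *round* consists of one stage for each $\omega\in\Omega$. The tree consists of $j$ rounds. Its depth is denoted by $D$, and its $N=(2M)^D$ leaves are the markets. Let $\omega_I$ be the vector of the stage in which $I$ branches. For an array indexed by the leaves, the subscript $I$ denotes the mean over the leaves below $I$.

Step 4 (coupling). For $w\in E^N$, define the *reading* $u^I(w)\in\Re^M$ of an internal node by
$$u^I_i(w)=\langle\omega_I,w_{Ii+}-w_{Ii-}\rangle/(2h).$$
Define $T(w)\in E^N$ as a sum over the internal nodes. The node $I$ contributes $\pm jh\,g_i(u^I(w))\,\omega_I$ to each leaf below $Ii\pm$.

Step 5 (the mapping). Given $x\in\Re^{nN}$, solve
$$w_t=\Phi_2^j(x_t,p_t),\qquad p_t=p^\circ-T_t(w)\qquad(t=1,\dots,N),\tag{5}$$
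and put $F_t(x)=\Phi_1^j(x_t,p_t)$.

We call $x\in X^N$ *silent* if, at the solution of (5), no clipped reading $\pi_1u^I(w)$ is an almost fixed point of $H$.

Two remarks explain the design.

(1) The parameters perform a martingale down the tree:
$$p_{Ii\pm}=p_I\mp jh\,g_i(u^I)\,\omega_I.\tag{6}$$
Its increments are orthogonal. Hence, over the descendants $J$ of $I$ at any given level,
$$\operatorname{mean}|p_J-p_I|^2\le\sigma^2,\qquad\sigma=2jh\sqrt D.\tag{7}$$
For fixed $j$ we have $D=O(1/h)$, so $\sigma\to0$ as $h\to0$. Almost all markets below a node therefore face almost the same problem.

(2) Along exceptional paths, the parameter can still travel a distance of order one. Lemma 5.3 shows that a silent point contains such paths toward every target, and that the mean measurement changes almost monotonically along them.

**Lemma 5.2** *System (5) has a unique solution. The mapping $F$ is $\mu$-strongly monotone and $(\ell^2/\mu)$-Lipschitz. For fixed $j$ and $h$, the value $F(x)$ and all readings are determined by $O(N\log N)$ local queries to $H$.*

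*Proof* Let $\theta_I$ be the fraction of the leaves that lie below $I$. Then
$$\langle T(w)-T(w'),w-w'\rangle=jh^2\sum_I\theta_I\,\langle g(u^I(w))-g(u^I(w')),u^I(w)-u^I(w')\rangle\ge0 .$$
The contribution of each level to $T$ is $2j$-Lipschitz, and $\|T(w)\|\le\sigma$.

For fixed $x$, the mapping $p\mapsto(\Phi_2^j(x_t,p_t))_t$ has a strongly monotone Lipschitz inverse $\Psi$. System (5) is equivalent to
$$\Psi(w)+T(w)=(p^\circ,\dots,p^\circ).$$
The left side is strongly monotone and Lipschitz, with constants independent of $M$, $H$ and $x$. So the solution is unique, and the forward iteration with a small fixed step converges to it geometrically. If we start from $w_t=\Phi^j_2(x_t,p^\circ)$, the initial error is uniformly bounded.

Each iteration takes fewer than $N$ queries. After $O(\log N)$ iterations, all later iterates stay within $h/(8\sqrt N)$ of the current one. Every reading then stays within $1/8$ of its current value. Thus the local answers already obtained determine the remaining iterates and their limit.

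For two points $x,x'$, put $d^2=\|x-x'\|^2+\|p-p'\|^2$. Monotonicity of $T$ gives $\langle w-w',p-p'\rangle\le0$. Hence
$$\langle F(x)-F(x'),x-x'\rangle\ge\mu d^2,\qquad\|F(x)-F(x')\|\le\ell d .$$
These inequalities give strong monotonicity and $d\le(\ell/\mu)\|x-x'\|$, which yields the Lipschitz bound. □

**Lemma 5.3** *For each $j$ there are $h>0$ and $\kappa\in(0,1)$, independent of $M$, $H$ and $p^\circ$, such that $\sigma\le\delta_j$ and the following holds. Let $x$ be silent, let $I$ be a node at the top of a round with $\operatorname{dist}(p_I,\Theta)\le1$, and let $p'\in\Theta$. Then at least a fraction $\kappa$ of the descendants $J$ of $I$ at the bottom of that round satisfy*
$$|p_J-p'|\le\delta_j,\qquad\langle p'-p_I,w_J-w_I\rangle\ge-(R^2+2)/j.\tag{8}$$

*Proof* Fix $j$. Terms $o(1)$ tend to zero with $h$, uniformly in all other data. A fraction is called *substantial* if it is bounded below by a positive number depending only on $j$ and $h$.

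Take $h$ so small that $\sigma\le\delta_j$. By (7), every node $J$ satisfies
$$\Big|w_J-\operatorname*{mean}_{t\text{ below }J}\Phi_2^j(x_t,p_J)\Big|\le\ell\sigma\le1.\tag{9}$$
In particular, $|w_J|\le B$ if $\operatorname{dist}(p_J,\Theta)\le R+3$. Put $a=|p'-p_I|\le R$, and choose $\omega\in\Omega$ with
$$|p'-p_I-a\omega|\le\delta_j/(2B).\tag{10}$$
We use two ways of descending the tree.

*Waiting.* Let $V$ be a node with $\operatorname{dist}(p_V,\Theta)\le R+3$. For its descendants $J$ at a given level, put
$$Z_J=\langle\omega,w_J-w_V\rangle-|p_J-p_V|^2/\sigma .$$
The mean of $Z_J$ is at least $-\sigma$, by (7). By (9),
$$|w_J-w_V|\le2B+\ell|p_J-p_V|,$$
so $Z_J\le2B+\ell^2\sigma/4$. Hence $Z_J\ge-2\sigma$ for a substantial fraction of the $J$. These nodes satisfy $|p_J-p_V|^2\le\sigma(2\sigma+2B+\ell|p_J-p_V|)$, and therefore
$$|p_J-p_V|=o(1),\qquad\langle\omega,w_J-w_V\rangle\ge-o(1).\tag{11}$$

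*Moving.* Let $V$ be a node at the top of the stage of $\omega$, with $\operatorname{dist}(p_V,\Theta)\le2$. Put
$$\varphi_J=\langle\omega,w_J+p_J/j\rangle .$$
For a node $J$ that branches in this stage, (6) gives
$$\varphi_{Ji+}-\varphi_{Ji-}=2h\,\big(u_i^J-g_i(u^J)\big).$$
The increments of $\varphi$ from $J$ to its children have mean zero. Since $x$ is silent, Lemma 5.1 shows that their mean absolute value is at least $4\vartheta h$. So their positive parts have mean at least $2\vartheta h$. The increments are bounded in terms of $j$ and $h$, because $|p_t-p^\circ|\le2jhD$. Thus a substantial fraction of the children have increment at least $\vartheta h$.

Descend from $V$ through such children only. Along the way, $p_J=p_V+s_J\omega$ for some real $s_J$. Stop as soon as $s_J\ge a$. While $s_J<a$, monotonicity of $\Phi^j$ gives
$$\langle\omega,\Phi_2^j(x_t,p_J)\rangle\le\langle\omega,\Phi_2^j(x_t,p_V+a\omega)\rangle\le B-1 .$$
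With (9), this yields $\varphi_J-\varphi_V\le2B+R$. The stage has more than $(2B+R)/(\vartheta h)$ branchings, so every such descent stops within it.

The stopping nodes cover a substantial fraction of the leaves below $V$. At each of them, $\varphi_J\ge\varphi_V$ and $a\le s_J\le a+2jh$. Hence
$$|p_J-p_V-a\omega|=o(1),\qquad\langle\omega,w_J-w_V\rangle\ge-R/j-o(1).\tag{12}$$

Now wait from $I$ to the top of the stage of $\omega$, then move, and then wait until the bottom of the round. By (10)–(12), a substantial fraction of the bottom nodes satisfy
$$|p_J-p'|\le\delta_j/2+o(1),\qquad\langle\omega,w_J-w_I\rangle\ge-R/j-o(1).$$
For small $h$ they also satisfy $|w_J-w_I|\le2B$. So (10) gives
$$\langle p'-p_I,w_J-w_I\rangle\ge-R^2/j-\delta_j-o(1).$$
A sufficiently small $h$ now gives (8). □

For a probability measure $\nu$ on $X$, write $\bar\Phi_2(p,\nu)=\int\Phi_2(x,p)\,d\nu(x)$.

**Theorem 5.1** *Suppose that $K$ is not hard. Then there is a set $\mathcal M$ of pairs $(p,\nu)$, with $p\in\Theta$ and $\nu$ a probability measure on $X$, that has the following properties.*

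(a) *Every $p\in\Theta$ occurs in some pair of $\mathcal M$.*

(b) *If $(p,\nu)\in\mathcal M$, then $\nu$ is carried by the solutions of $\mathrm{QVI}(K,\Phi_1(\cdot,p))$.*

(c) *If $(p,\nu)\in\mathcal M$ and $p'\in\Theta$, there is $(p',\nu')\in\mathcal M$ with*
$$\langle p'-p,\ \bar\Phi_2(p',\nu')-\bar\Phi_2(p,\nu)\rangle\ge0.$$

*Proof* Choose points $p^\circ_j\in\Theta$ such that every point of $\Theta$ is the limit of a subsequence. For each $j$, take $h_j$ and $\kappa_j$ from Lemma 5.3, and put $\varepsilon_j=(\kappa_j)^j/j$.

We claim that for each $j$ there are $M$ and $H\in\mathcal H_M$ for which Construction 1 has a silent point with $r(x)\le\varepsilon_j$. Suppose that this fails for some $j$. Given a large $N$, let $M$ be maximal with $N_0=(2M)^D\le N$. Then $N\le2^DN_0$ and $M\ge N^{1/D}/4$. Use Construction 1 on $N_0$ markets, and put $F_t(x)=\mu x_t$ on the others.

A point with residual at most $2^{-D/2}\varepsilon_j$ has residual at most $\varepsilon_j$ on the first $N_0$ markets. So one of its clipped readings is an almost fixed point of $H$. By Lemma 5.2, a method that finds such a point with $q$ evaluations yields an almost fixed point with $O((q+1)N\log N)$ local queries. Lemma 3.2 then forces $q>\exp(N^{1/(2D)})$ for large $N$. Thus $K$ is hard, a contradiction.

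Fix such a silent point for each $j$. For a node $I$ of the $j$th tree, let $\nu_I$ be the empirical distribution of the $x_t$ below $I$. Let $e_I$ be the mean, over the same leaves, of
$$|x_t-P_{K(x_t)}(x_t-F_t(x))|.$$
For $k\ge1$, call $I$ *$k$-good* if it lies at the top of a round, has at least $k$ full rounds below it, and satisfies
$$\operatorname{dist}(p_I,\Theta)\le\delta_j,\qquad e_I\le(\kappa_j)^k/j .$$

Let $\mathcal M_k$ be the set of limits of pairs $(p_I,\nu_I)$, taken over $k$-good nodes along subsequences $j\to\infty$. Measures converge weakly. The sets $\mathcal M_k$ are compact and decreasing. Put $\mathcal M=\bigcap_k\mathcal M_k$. The root of the $j$th tree is $k$-good for all $k\le j$, so (a) follows by compactness.

For a good node, let $\hat p=P_\Theta(p_I)$. By (7) and the choice of $\delta_j$,
$$\operatorname*{mean}_{t\text{ below }I}|\Phi^j(x_t,p_t)-\Phi(x_t,\hat p)|\le\ell(\sigma+\delta_j)+O(1/j)=O(1/j).\tag{13}$$
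Suppose that $(p_I,\nu_I)\to(p,\nu)$. Then (13) gives $w_I\to\bar\Phi_2(p,\nu)$. Together with $e_I\to0$ and Lemma 3.1(a), it also gives
$$\int|x-P_{K(x)}(x-\Phi_1(x,p))|\,d\nu(x)=0 .$$
This proves (b).

Finally, let $(p,\nu)\in\mathcal M$ and $p'\in\Theta$, and fix $k$. Write $(p,\nu)$ as a limit over $(k+1)$-good nodes $I$. Among the descendants given by Lemma 5.3, one has $e_J\le e_I/\kappa_j$, and this one is $k$-good. Passing to a limit in (8), we obtain $(p',\nu'_k)\in\mathcal M_k$ satisfying the inequality in (c). Any accumulation point $\nu'$ of the $\nu'_k$ satisfies the same inequality, and $(p',\nu')\in\mathcal M$. □

## 6 The dichotomy

We now choose $\Phi$. Let $p=(q,\tau)$, with $q=(z,c,\rho)$ and $\tau=(A,b)$, range over the compact convex set $\Theta$ defined by
$$z,c\in X,\qquad0\le\rho\le\Delta,\qquad A=A^T,\quad0\preceq A\preceq\mathrm{Id},\qquad0\le b\le1 .$$
Put
$$f(x,q,\tau)=\tfrac12\langle A(x-z),x-z\rangle+\tfrac b2\,(|x-c|-\rho)_+^2 .$$
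This function is convex in $(x,q)$ and linear in $\tau$, and its gradient is Lipschitz on $X\times\Theta$. Hence
$$\Phi_1=\nabla_xf,\qquad\Phi_2=(\nabla_qf,-\nabla_\tau f)$$
defines a monotone Lipschitz mapping on $X\times\Theta$.

For the next two lemmas, assume that $K$ is not hard, and let $\mathcal M$ be given by Theorem 5.1. Expand the inequality in (c). Since $f$ and $\nabla_qf$ are linear in $\tau$, the terms containing $\tau'$ are bounded by $c_0|\tau'|$ for a constant $c_0$. Thus, for $((q,\tau),\nu)\in\mathcal M$ and $(q',\tau')\in\Theta$, there is $((q',\tau'),\nu')\in\mathcal M$ with
$$\int f(x,q',\tau)\,d\nu'\ \ge\ \int\big[f(x,q,\tau)+\langle q'-q,\nabla_qf(x,q,\tau)\rangle\big]\,d\nu-c_0|\tau'|.\tag{14}$$

A parameter is *centered at $y$* if $z=y$, $b=0$ and $A=a\,\mathrm{Id}$ with $a>0$. In that case $\Phi_1(x,p)=a(x-y)$. Define
$$C=\{y\in X:\ \nu(\{y\})=1\text{ for every }(p,\nu)\in\mathcal M\text{ with }p\text{ centered at }y\}.$$

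**Lemma 6.1** *The set $C$ is closed and convex, and it contains $S$. Moreover, $y\in K(y)$ for all $y\in C$.*

*Proof* Let $y\in S$, and let $x$ solve the QVI with mapping $a(x-y)$. Testing with $y\in K(x)$ gives $x=y$. So $S\subseteq C$. The last assertion follows from Theorem 5.1(a) and (b).

Let $y\in C$, and let $(p,\nu)\in\mathcal M$ be arbitrary, with $p=(z,c,\rho,A,b)$. Apply (14) with $q'=(y,c,\rho)$ and $\tau'=(a'\mathrm{Id},0)$. Then $\nu'$ is the point mass at $y$. Letting $a'\downarrow0$, we obtain
$$\int\big[f(x,p)+\langle y-z,A(z-x)\rangle\big]\,d\nu\ \le\ \tfrac b2(|y-c|-\rho)_+^2\qquad\forall y\in C.\tag{15}$$

Now let $z$ belong to the closed convex hull of $C$, and let $p$ be centered at $z$. The right side of (15) is zero, and the left side is affine in $y$. So (15) also holds for $y=z$, which gives $\int|x-z|^2d\nu=0$. Hence $z\in C$. □

**Lemma 6.2** *Let $y\in C$, $v\in\operatorname{int}K^i(y)$ and $v\ne y^i$. Let $e$ be the unit vector in the direction of $(v,y^{-i})-y$. Then $y+\rho e\in C$ for all small $\rho>0$.*

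*Proof* Take $\delta$ from Lemma 3.1(b). Let $0<\rho<\min\{\delta,|v-y^i|\}$, and put $z=y+\rho e\in X$. Let $(p,\nu)\in\mathcal M$ with $p$ centered at $z$. We must show that $\nu$ is concentrated at $z$.

Let $\Pi=\mathrm{Id}-ee^T$. For $0<s\le1$, apply (14) with
$$q'=(z,y,\rho),\qquad\tau'=(s\Pi+s^2ee^T,\ s),$$
and call the resulting measure $\nu_s$. The gradient term in (14) vanishes, because $z$ is unchanged and $p$ has $b=0$. Hence
$$\int|x-z|^2d\nu\le\int|x-z|^2d\nu_s+O(s).\tag{16}$$

Next apply (15) to the pair $((q',\tau'),\nu_s)$ and the point $y$. The right side is zero. Since $\Pi(y-z)=0$, the second term on the left is $O(s^2)$. Dividing by $s$, we get
$$\int\big[\,|\Pi(x-z)|^2+(|x-y|-\rho)_+^2\,\big]\,d\nu_s=O(s).$$
So any weak accumulation point $\nu_0$ of $\nu_s$, as $s\downarrow0$, is carried by the segment $[y-\rho e,\,z]$.

Suppose that $x$ solves the QVI with parameter $(q',\tau')$ and that $|x-y|<\delta$. By Lemma 3.1(b), $e$ is a feasible direction of $K(x)$ at $x$. Therefore
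$$0\le\langle\nabla_xf(x,q',\tau'),e\rangle=s^2\langle x-z,e\rangle+s\Big(1-\frac{\rho}{|x-y|}\Big)_+\langle x-y,e\rangle ,$$
where the last term is zero if $x=y$. The right side is negative if $|x-y|<\rho$, and also if $\langle x-y,e\rangle<0$. Consequently every $\nu_s$, and hence $\nu_0$, vanishes on the open set
$$\{x:|x-y|<\rho\}\ \cup\ \{x:|x-y|<\delta,\ \langle x-y,e\rangle<0\}.$$
This set contains every point of $[y-\rho e,z]$ except $z$. Thus $\nu_0$ is concentrated at $z$, and by (16) so is $\nu$. □

**Theorem 6.1** *Let $K$ satisfy Assumption (B). Then exactly one of the following holds.*

(a) *$K$ satisfies Condition (A\*). For every $N$, every $\varepsilon>0$ and every monotone $L$-Lipschitz $F$, a point with $r(x)\le\varepsilon$ can be found with $O(1+L^2\Delta^2/\varepsilon^2)$ evaluations.*

(b) *$K$ is hard. That is, for some fixed $\mu,L,\varepsilon,c>0$ and all large $N$, every randomized method needs more than $\exp(N^c)$ evaluations to reach $r(x)\le\varepsilon$ with probability at least $1/2$ on all $\mu$-strongly monotone $L$-Lipschitz problems.*

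*Proof* By Theorem 4.1, Condition (A\*) gives the bound in (a) and excludes (b).

Suppose that $K$ is not hard. By Lemma 6.1, the set $C$ is nonempty, closed and convex, and $y\in K(y)$ on $C$. Fix $y\in C$. Lemma 6.2 gives
$$(v,y^{-i})-y\in T_C(y)\qquad\forall v\in\operatorname{int}K^i(y).$$
By (B)(iii), the set $K^i(y)$ is either $\{y^i\}$ or the closure of its interior. So the inclusion holds for all $v\in K^i(y)$. Since $T_C(y)$ is a convex cone, summing over $i$ gives $K(y)-y\subseteq T_C(y)$. Hence (A\*) holds. □

For games, the criterion takes a familiar form. A mapping $K$ of Nash type *contains a jointly convex subgame* if there is a nonempty closed convex set $C\subseteq X$ with
$$K^i(x)=\{v:(v,x^{-i})\in C\}\qquad\forall x\in C,\ i=1,\dots,m.\tag{17}$$

**Theorem 6.2** *Let $K$ be of Nash type and satisfy Assumption (B). Then case (a) of Theorem 6.1 holds if and only if $K$ contains a jointly convex subgame. If all strategies are scalar, only (B)(i) and (B)(ii) need to be assumed, and the hard problems in case (b) are convex games with $mN$ players.*

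*Proof* Suppose that (17) holds and $x\in C$. Then $x\in K(x)$, and each element of $K(x)-x$ is a sum of $m$ elements of $C-x$. So (A\*) holds.

Conversely, suppose that $K$ is not hard, and take $C$ from Lemma 6.1. Let $y\in C$ and $v\in\operatorname{int}K^i(y)$. Let $y'$ be the last point of $C$ on the segment from $y$ to $(v,y^{-i})$. Since $K^i(y')=K^i(y)$, Lemma 6.2 forces $y'=(v,y^{-i})$. By (B)(iii) and the closedness of $C$, we get $(v,y^{-i})\in C$ for all $v\in K^i(y)$.

For the reverse inclusion, let $(v,y^{-i})\in C$. Lemma 6.1 gives $v\in K^i(v,y^{-i})=K^i(y)$. This proves (17). The statements on scalar strategies were verified in Sects. 2 and 3. □

The constants in case (b) depend on $K$, and our compactness argument gives no estimate for them. We do not know whether the bound can be raised to $\exp(cN)$, or whether (B)(ii) and (B)(iii) can be dropped. When some $n_i>1$, the lower bound concerns QVIs. We have not shown that its mappings $F$ arise from cost functions.

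## 7 Examples

All the mappings below are continuous, have scalar strategies and have $S\ne\emptyset$. So Theorem 6.2 classifies them. The conclusions concern the $N$-market problems with arbitrary monotone Lipschitz marginal costs.

*Example 1* In the first example of [14], $X=[0,10]^2$ and both players must respect $x^1+x^2\le15$. Here $S=[0,5]^2$ contains none of the equilibria listed there, so (H) fails. But (17) holds with $C=\{x\in X:x^1+x^2\le15\}$, and we are in case (a). The Cournot constraints of [14] are also in case (a).

*Example 2* In the third example of [14], only the first player is bound by the joint constraint:
$$K^1=[0,\min\{10,15-x^2\}],\qquad K^2=[2,10].$$
Suppose that $C$ satisfies (17). From any point of $C$ we may change $x^2$ to $2$, then $x^1$ to $10$, and then $x^2$ to $10$, without leaving $C$. But $(10,10)$ is infeasible for the first player. So this $K$ is hard.

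*Example 3* Sharing a constraint is not sufficient. Let $X=[0,2]^2$, and let both players respect $x^1x^2\le1$. Each player's feasible set is an interval. By unilateral moves, a set satisfying (17) must contain $(2,1/2)$ and $(1/2,2)$. Their midpoint is infeasible, so this $K$ is hard.

*Example 4* Joint convexity of the whole game is not necessary. On $X=[0,2]^2$, let
$$K^1=[0,\max\{1,x^2\}],\qquad K^2=[0,\max\{1,\min\{2,2x^1-1\}\}].$$
The points $(0,1)$ and $(3/2,2)$ are feasible, while their midpoint is not. Nevertheless $C=[0,1]^2$ satisfies (17), and we are in case (a).
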